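# Partially symmetric random neural networks do not age near the onset of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly connected networks of rate units fluctuate spontaneously above a critical gain. Simulations show that these fluctuations slow down when reciprocal weights are correlated, and that fully symmetric networks age. Whether partially symmetric networks age has remained open. We settle this question near the critical gain for the noise-free tanh network with Gaussian weights and initial conditions, taking the network size to infinity before time. Let the degree of symmetry be $0\le\eta<1$ and the gain be $g=(1+\varepsilon)/(1+\eta)$. For $\varepsilon>0$ small enough, depending on $\eta$ and on the initial variance, we prove that the autocorrelation converges to a stationary, exponentially decaying function. To leading order this function is $\varepsilon\operatorname{sech}(\varepsilon\tau/\tau_\eta)$, with $\tau_\eta=\sqrt{3(1+\eta)/(1-\eta)^3}$. The approach to it is described by a nonlinear heat equation with no free parameter. For all gains above the critical one, we also prove a weaker bound on the speed of the fluctuations, which vanishes at full symmetry.

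## Introduction

A large network of rate units with independent random weights leaves its quiescent state at a critical gain and generates irregular activity [1]. In the cortex, however, the two weights that connect a pair of neurons are correlated [2]. Martí, Brunel and Ostojic [3] studied the effect of this partial symmetry. Below the critical gain they computed the autocorrelation of the linearized network and found that symmetry lengthens its decay time. Above it they relied on simulations, which showed a stronger slowing down and, at full symmetry, a time scale that keeps growing with the age of the network. They left two questions open: what is the autocorrelation in the chaotic regime, and does aging occur when the symmetry is only partial?

Both questions concern the long-time behavior of the mean-field equations. With correlated weights the effective neuron feels its own past activity, so it is not Gaussian and the equations do not close. Even with independent weights, the classical solution [1] is found by assuming stationarity and then using a stability criterion to choose among a continuum of stationary solutions.

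Here we answer both questions near the onset of chaos, for every degree of symmetry $0\le\eta<1$, without assuming stationarity. We follow the network from its random initial condition. Its time scale first grows as the square root of its age. The growth then stops, and the autocorrelation converges to a limit that we compute to leading order. The proof rewrites the mean-field equations as a weakly perturbed random walk of a pair of times. The diffusive limit of this walk is a nonlinear heat equation whose long-time behavior can be determined exactly.

## I. Description of the model

The network consists of $N$ units obeying
$$\dot x_i=-x_i+g\sum_{j=1}^N J_{ij}\phi(x_j),\qquad \phi=\tanh. \tag{1}$$
The weights are centered Gaussian variables of variance $1/N$. Different pairs of neurons have independent weights, and $J_{ij}$, $J_{ji}$ have correlation coefficient $\eta\in[0,1]$. The initial values $x_i(0)$ are i.i.d. centered Gaussian variables of variance $v_0>0$, independent of $J$.

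As $N\to\infty$ at fixed times, the population-averaged autocorrelations of rates and currents converge in probability to
$$C(t,s)=\mathbb E\,r_tr_s,\qquad \Delta(t,s)=\mathbb E\,x_tx_s .$$
Here $r_t=\phi(x_t)$ is the rate of an effective neuron [3,4],
$$\dot x_t=-x_t+\zeta_t+\eta g^2\int_0^tR(t,s)\,r_s\,ds,\qquad R(t,s)=\mathbb E\,\frac{\delta r_t}{\delta\zeta_s}. \tag{2}$$
The field $\zeta$ is centered Gaussian, has covariance $g^2C$, and is independent of $x_0$. Appendix A justifies this limit and shows that $C\ge0$. All statements below concern Eq. (2). We write $q_t=C(t,t)$, and $\|\cdot\|$ for the root mean square.

## II. Dynamics near the onset of chaos

The quiescent state loses linear stability at $g=1/(1+\eta)$. We set
$$G=g(1+\eta)=1+\varepsilon,\qquad \varepsilon>0,$$
so that $\varepsilon$ is the spectral abscissa used in [3]. For $\eta<1$ we define
$$a=\frac{1+\eta}{1-\eta},\qquad \beta=\frac{1-\eta^2}{3},\qquad \tau_\eta=\frac a{\sqrt\beta}=\sqrt{\frac{3(1+\eta)}{(1-\eta)^3}}. \tag{3}$$
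Ages will be measured in units of $1/(\beta\varepsilon^2)$ and lags in units of $\tau_\eta/\varepsilon$. In these units the dynamics is governed by the *amplitude equation*
$$\partial_Tu=\partial_\sigma^2u+\frac{2u^3}{u(T,0)^2}. \tag{4}$$
Let $U$ be its solution with a Dirac mass at $\sigma=0$ as initial condition, and put $\Gamma_*(T,\sigma)=U(T,\sigma)/U(T,0)$. We show in Sec. IV A that $\Gamma_*$ is well defined, behaves as $e^{-\sigma^2/4T}$ for small $T$, and tends to $\operatorname{sech}\sigma$ as $T\to\infty$.

**Theorem 1.** *Fix $\eta\in[0,1)$ and a compact interval $I\subset(0,\infty)$, and let $v_0\in I$.*

*(a) For every $T_1>0$, as $\varepsilon\downarrow0$,*
$$\sup\; e^{\varepsilon\tau/(3\tau_\eta)}\left|\frac{C(t+\tau,t)}{\varepsilon}-\Gamma_*\!\left(\beta\varepsilon^2t,\frac{\varepsilon\tau}{\tau_\eta}\right)\right|\longrightarrow0 ,$$
*where the supremum is over $v_0\in I$, all ages $t\ge T_1/(\beta\varepsilon^2)$ and all lags $\tau\ge0$.*

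*(b) There is $\varepsilon_0(\eta,I)>0$ such that, for $0<\varepsilon<\varepsilon_0$, the function $C(t+\tau,t)$ converges uniformly in $\tau\geq0$ as $t\to\infty$. Its limit $C_\varepsilon(\tau)$ does not depend on $v_0\in I$.*

*(c) As $\varepsilon\downarrow0$, uniformly in $\tau\ge0$,*
$$C_\varepsilon(\tau)=\varepsilon\operatorname{sech}\frac{\varepsilon\tau}{\tau_\eta}+o(\varepsilon)\,e^{-\varepsilon\tau/(3\tau_\eta)}. \tag{5}$$

*The same statements hold for $\Delta$.*

Part (b) excludes aging, and part (c) excludes a frozen component of the activity. Away from the onset we have a weaker result, proved in Appendix E.

**Theorem 2.** *For every $\eta\in[0,1]$, $\varepsilon>0$ and $v_0>0$ there is a constant $A$ such that, for all $t$,*
$$\int_0^t\|\dot r_s\|^2ds\le 2\varepsilon(1+\varepsilon)\left(\frac{1-\eta}{1+\eta}\right)^2\int_0^tq_s\,ds+A .$$

At $\eta=1$ the left-hand side stays bounded, so no stationary fluctuating state is reached. The restriction $\eta<1$ in Theorem 1 is therefore necessary.

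## III. Reduction of the mean-field equations

From now on $\eta<1$ and $I$ are fixed and $\varepsilon$ is small. Constants implied by $\lesssim$ and $O(\cdot)$, large constants $A$, and small rates $\kappa>0$ depend only on $\eta$ and $I$ unless stated otherwise. They may change from line to line. Kernels are multiplied as operators, except that $C^3$ and $B^3$ denote pointwise powers.

### A. Size of the activity

Let $K(t,s)=e^{-(t-s)}$ for $s<t$. Equation (2) reads
$$x=X+\Sigma r,\qquad X_t=e^{-t}x_0+(K\zeta)_t,\qquad\Sigma=\eta g^2KR .$$
The process $X$ is Gaussian, with covariance $B=v_0e^{-t-s}+g^2KCK^{\mathsf T}\ge0$. With $D_t=\phi'(x_t)\in(0,1]$, the derivative of $r$ with respect to $X$ is $\rho=\sum_{j\ge0}(D\Sigma)^jD$, and $R=\mathbb E[\rho]K$. Substituting this relation into itself gives
$$R(t,s)=e^{-(t-s)}\sum_{k\ge0}(\eta g^2)^k\!\!\int_{s<t_1<\dots<t_{2k}<t}\ \sum_\pi\prod_{S\in\pi}\mathbb E\prod_{i\in S}D_{t_i}. \tag{6}$$
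Here $t_{2k+1}=t$, and $\pi$ runs over a fixed family of partitions of $\{1,\dots,2k+1\}$, counted by the Catalan number $\mathrm{Cat}_k\le4^k$.

Let $R_1$ be the value of (6) for $D\equiv1$. Then
$$0\le R\le R_1\le e^{-(1-2g\sqrt\eta)(t-s)},\qquad 0\le\rho\le M:=(1-\Sigma)^{-1}\le1+\eta g^2R_1R_1 .$$
Since $2\sqrt\eta<1+\eta$, these kernels decay exponentially when $\varepsilon$ is small. Differentiating $r=\phi(X+\Sigma r)$ repeatedly shows that each derivative $\nabla^jr_t$ with respect to $X$ is dominated by a deterministic measure whose marginals decay exponentially into the past.

We use the Gaussian covariance expansion [5]. Its second-order term vanishes because $r$ is odd in $X$, so $C=\mathbb E[\rho]\,B\,\mathbb E[\rho]^{\mathsf T}+W$, with
$$W(t,s)=\tfrac12\int_0^1(1-\lambda)^2\,\mathbb E\big\langle\nabla^3r_t(X),\nabla^3r_s(X^\lambda)\big\rangle_B\,d\lambda .$$
Here $X^\lambda$ is a copy of $X$ with cross-covariance $\lambda B$, and the bracket contracts each of the three pairs of arguments with $B$. The kernel $W$ is the covariance of the part of $r$ orthogonal to all linear functions of $X$, so it is positive semidefinite. We obtain
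$$C=g^2RCR^{\mathsf T}+bb^{\mathsf T}+W,\qquad e^{-t}\lesssim b_t:=\sqrt{v_0}\,(\mathbb E[\rho]\,e^{-\cdot})_t\lesssim e^{-\kappa t}. \tag{7}$$

**Lemma 1.** *Put $L_t=\mathbb E\log\cosh x_t$ and $\omega_t=\varepsilon+1/(1+t)$. Then $L_t\lesssim q_t\lesssim\omega_t$, and $\mathbb E|x_t|^{2j}\lesssim\omega_t^j$ for each fixed $j$.*

*Proof.* Gaussian integration by parts gives $\mathbb E\,r_t\zeta_t=g^2\int R(t,s)C(t,s)\,ds$. Hence
$$\dot L=-\mathbb E\,xr+(1+\eta)\,\mathbb E\,r\zeta\le-\mathbb E\,(x-r)r+\varepsilon q\le-q^2/3+\varepsilon q. \tag{8}$$
By (7), $C-g^2RCR^{\mathsf T}$ is positive semidefinite. Thus $\|(\Sigma r)_t\|\le\eta\|X_t\|$ and $\|x_t\|\le2\|X_t\|$. Since $\rho$ and $B$ are nonnegative, $\mathbb E\,x_tX_t\ge\|X_t\|^2$. Hölder's inequality now shows that $|x_t|\ge\|X_t\|/2$ with probability bounded below. As $\|X_t\|\lesssim1$, we get $q_t\gtrsim\|X_t\|^2\gtrsim L_t$.

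Also $q_t\le2L_t$. So $\dot L\le-\kappa L^2+2\varepsilon L$, and $L\lesssim\omega$. The higher moments follow from $|x|\le M|X|$ and $\omega_s\le(1+|t-s|)\omega_t$. ∎

### B. A clock that makes the response stationary

Define
$$d_t=\exp\mathbb E\log D_t=e^{-2L_t}=1-q_t+O(\omega_t^2),\qquad\theta(t)=G\int_0^td_s\,ds,\qquad\psi_t=d_t\,e^{\theta(t)-t}. \tag{9}$$
We use the clock $\theta$ as time variable, with $\theta=\theta(t)$ and $\theta'=\theta(s)$. Since $|Gd-1|\lesssim\omega$,
$$|(\theta-\theta')-(t-s)|\lesssim\varepsilon|t-s|+\log(1+|t-s|).$$
Ratios of $\psi$ or $\omega$ at two times, and the change of time variable, therefore cost at most a factor $A(1+|t-s|)^Ae^{A\varepsilon|t-s|}$. Exponentially decaying kernels absorb such factors, and we use this without further comment.

Put $P(\theta,\theta')\,d\theta'=gR(t,s)(\psi_s/\psi_t)\,ds$. Equation (6) becomes
$$P(\theta,\theta')=e^{-(\theta-\theta')}\sum_{k\ge0}\frac{\eta^k}{(1+\eta)^{2k+1}}\int_{\theta'<\theta_1<\dots<\theta_{2k}<\theta}\ \sum_\pi\prod_{S\in\pi}\mathbb E\prod_{i\in S}\frac{D_{\theta_i}}{d_{\theta_i}}. \tag{10}$$
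Replacing every moment by $1$ gives a convolution kernel $p(\theta-\theta')$ that does not depend on $\varepsilon$. Its Laplace transform is the smaller root of
$$1/\hat p+\eta\hat p=(1+\eta)(1+\lambda),$$
so $\log\hat p=-a\lambda+a^3\lambda^2/2+O(\lambda^3)$. Thus $p$ is a bounded probability density with an exponential tail, mean $a$ and variance $a^3$. We write $p_j$ for its $j$-fold convolution.

**Lemma 2.** *$P=p+H$, with $0\le H(\theta,\theta')\lesssim\omega_\theta^2\,e^{-\kappa(\theta-\theta')}$.*

*Proof.* For a block $S$ let $\Lambda=\sum_{i\in S}\log(D_{\theta_i}/d_{\theta_i})$. Then $\mathbb E\Lambda=0$, $\mathbb E\Lambda^2\lesssim|S|^2\omega_{\theta'}^2$, and $e^\Lambda\le\prod_{i\in S}d_{\theta_i}^{-1}$. Hence
$$0\le\mathbb Ee^\Lambda-1\lesssim|S|^2\omega_{\theta'}^2\prod_{i\in S}d_{\theta_i}^{-1}.$$
The factors $d^{-1}$ turn the clock integrals back into time integrals. So $H$ is bounded by $\omega_{\theta'}^2$ times the series for $R_1$ with an extra factor $(2k+1)^2$, which still decays exponentially. ∎

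### C. The nonlinear term

Write $\mathcal Sf(t,s)=\int_0^t\!\int_0^se^{-\kappa(t-t'+s-s')}f(t',s')\,ds'dt'$. Hölder's inequality in the formula for $W$ bounds $|W|$ by an exponentially weighted average of $B^3$. Therefore
$$|W(t,s)|\lesssim e^{-\kappa(t+s)}+\mathcal S(C^3)(t,s). \tag{11}$$

For the leading term, put $n=x-r$, so that $r=M(X-n)$. Let $Y=MX$. Then $r_t=Y_t+O(X^3)$ and $n_t=Y_t^3/3+O(X^5)$. The remainders are smooth functionals, with exponentially fading memory, that vanish to the stated order at $X=0$. The nonlinear parts of $Y_t^3$ and $Y_s^3$ have covariance $6(\mathbb EY_tY_s)^3$. Hence, for $t,s\ge1/\varepsilon$,
$$W=\tfrac23\,MC^3M^{\mathsf T}+O(\varepsilon^4). \tag{12}$$
At these times $gR$ has total mass $1+o(1)$. So $\Sigma$ has mass $\eta/(1+\eta)+o(1)$, and $M$ has mass $1+\eta+o(1)$.

Now set
$$c(\theta,\theta')=\frac{C(t,s)}{\psi_t\psi_s},\qquad c_0(\theta)=c(\theta,\theta),\qquad\Gamma(\theta,\theta')=\frac{C(t,s)}{\sqrt{q_tq_s}}=\frac{c(\theta,\theta')}{\sqrt{c_0(\theta)c_0(\theta')}} .$$
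Equation (7) takes the form
$$c=p\,c\,p^{\mathsf T}+Z,\qquad Z=HcP^{\mathsf T}+p\,cH^{\mathsf T}+\frac{bb^{\mathsf T}+W}{\psi_t\psi_s}. \tag{13}$$
Lemmas 1 and 2 and Eq. (11) give
$$|Z(\theta,\theta')|\lesssim e^{-\kappa(\theta+\theta')}+\omega^2_{\min(\theta,\theta')}\,\mathcal Sc\,(\theta,\theta'). \tag{14}$$
The first term of (13) moves the two times backward by independent steps of law $p$, and $Z$ is a weak source. Appendix B draws the following consequence.

**Lemma 3.** *For $\theta\ge\theta'$ and $0\le\lambda\le\kappa$,*
$$c(\theta,\theta')\lesssim(1+\theta')^{-1/2}\,e^{A(\varepsilon^2+\lambda^2)\theta'-\lambda(\theta-\theta')},\qquad c_0(\theta)\gtrsim(1+\theta)^{-1/2}.$$

### D. The diffusive limit

Let $\varepsilon=\varepsilon_n\to0$. The variance $v_0\in I$ may depend on $n$, and all limits are taken along subsequences. Around base points $(\theta_n,\theta_n')$ we use the coordinates
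$$T=\frac{\beta\varepsilon^2}2\,(\theta-\theta_n+\theta'-\theta_n'),\qquad\sigma=\frac\varepsilon{\tau_\eta}\,(\theta-\theta_n-\theta'+\theta_n').$$

**Lemma 4.** *Let $f_n$ be kernels on squares $\{\theta,\theta'\le\theta_n^{\max}\}$, and let $Z_n=f_n-pf_np^{\mathsf T}$. Let $\mathcal J$ be an interval of values of $T$, open on the left and covered by these squares in the limit. Suppose that $|f_n|+\varepsilon^{-2}|Z_n|$ is*

1. *at most a constant times $e^{A|\sigma|}$ when $T$ lies in any given compact subset of $\mathcal J$;*
2. *at most $\varepsilon^{-A}\exp\{A\varepsilon(|\theta-\theta_n|+|\theta'-\theta_n'|)\}$ everywhere.*

*Then $f_n\to f$ locally uniformly on $\mathcal J\times\mathbb R$, $Z_n/(a\beta\varepsilon^2)\to F$ weakly, and $\partial_Tf=\partial_\sigma^2f+F$.*

*Proof.* Take $j\approx\delta/\varepsilon^2$ with $\delta$ small. Iterating $j$ times gives $f_n=p_jf_np_j^{\mathsf T}+O(\delta)$ locally. Indeed, the walk leaves a slightly larger compact range of $T$ with probability $e^{-\kappa'/\varepsilon^2}$, for some $\kappa'>0$. Hypothesis 2 and the exponential moments of $p$ make this contribution negligible.

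Take two starting points whose coordinates $(T,\sigma)$ are close, and choose their numbers of steps so as to match the mean final value of $T$. By the local central limit theorem [6], the laws of the two endpoints are close in total variation. The $f_n$ are therefore asymptotically equicontinuous, and a subsequence converges.

One step lowers $T$ by $a\beta\varepsilon^2$ on average. It changes $\sigma$ by a centered amount of variance $2a^3\varepsilon^2/\tau_\eta^2=2a\beta\varepsilon^2$. Taylor expansion of a test function gives the equation. ∎

**Lemma 5.** *Take $\theta_n'=\theta_n$, and let $f_n$ be a constant multiple of $c$ that satisfies the hypotheses of Lemma 4. Suppose that on compact subsets of $\mathcal J$ the diagonal of $f_n$ is bounded below, $\theta\gtrsim\varepsilon^{-2}$, and $q\ge\varepsilon^A$. Then $q/\varepsilon\to1$ locally uniformly. Moreover $f=e^{\int k\,dT}u$, where $u$ solves (4) and $|k(T)|\le k_0(\eta,I)$. The function $u$ is even in $\sigma$, and $0\le u\le u(T,0)$.*

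*Proof.* We have $q=\psi^2c_0$ and
$$\frac{d}{dt}\log(\psi/d)=Gd-1=\varepsilon-q+O(\varepsilon^2). \tag{15}$$
On a short interval of $T$, the function $c_0$ is constant up to a factor arbitrarily close to $1$. So (15) is a slightly perturbed logistic equation for $(\psi/d)^2$. Starting from $q\ge\varepsilon^A$, it brings $q/\varepsilon$ close to $1$ in a time $O(\varepsilon^{-1}\log\varepsilon^{-1})=o(\varepsilon^{-2})$. Thus $q/\varepsilon\to1$.

The mass of $H(\theta,\cdot)$ is $O(\varepsilon^2)$. After division by $a\beta\varepsilon^2$ it has a bounded weak limit, which we call $k(T)/2$. By equicontinuity, the two terms of (13) that contain $H$ contribute $kf$ to $F$. By (12) and $\psi^2c_0\sim\varepsilon$, the term containing $W$ contributes
$$\frac{\frac23(1+\eta)^2}{a\beta}\,\frac{f^3}{f(T,0)^2}=\frac{2f^3}{f(T,0)^2}.$$
Equation (4) is homogeneous of degree one, so $k$ can be factored out. The remaining properties hold because $C$ is a nonnegative covariance. ∎

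## IV. Behavior at long times

### A. The amplitude equation

If $u$ solves (4), the profile $\Gamma=u/u(T,0)$ obeys
$$\partial_T\Gamma=\Gamma''+2\Gamma^3-\mu\Gamma,\qquad\mu(T)=\partial_T\log u(T,0)=2+\Gamma''(T,0), \tag{16}$$
where primes denote $\partial_\sigma$. The profile $\operatorname{sech}\sigma$ is stationary, with $\mu=1$. The next two propositions are proved in Appendix C.

**Proposition 6.** *Equation (4) has a unique solution $U$ that starts from the Dirac mass, is even and integrable in $\sigma$, and satisfies $0\le U\le U(T,0)$. It lies between the heat kernel and $e^{2T}$ times the heat kernel. Moreover $\Gamma_*\le\operatorname{sech}\sigma$, and as $T\to\infty$,*
$$\sup_\sigma e^{|\sigma|/2}\,|\Gamma_*-\operatorname{sech}\sigma|\to0,\qquad\mu\to1 .$$

**Proposition 7.** *(i) For each $\Lambda>1$ there is $\delta_0>0$ with the following property. Let $u$ be an even solution of (4) for all $T\le0$, such that $u(T,0)$ varies by at most a factor $\Lambda$ on unit intervals. If $|\Gamma-\operatorname{sech}\sigma|\le\delta_0$, then $\Gamma=\operatorname{sech}\sigma$ and $\mu=1$.*

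*(ii) Let $h$ be even, continuous and bounded for $T\le0$, with $h(T,0)=0$. Suppose that, in the sense of distributions,*
$$\partial_Th=h''+(6\operatorname{sech}^2\sigma-1)h-\nu(T)\operatorname{sech}\sigma ,$$
*where $\nu$ is the derivative of a continuous function with bounded increments on unit intervals. Then $h=0$ and $\nu=0$.*

### B. Finite rescaled ages

In this subsection and the next we write $T(\theta)=\beta\varepsilon^2\theta$ and $\sigma=\varepsilon|\theta-\theta'|/\tau_\eta$ when no base point is specified.

Apply Lemma 5 to $c/\varepsilon$, with base point $(0,0)$ and $\mathcal J=(0,T_2)$ for any fixed $T_2$. Lemma 3 and Eq. (14) give all the hypotheses except the lower bound on $q$. For that bound, note that $Gd-1\ge\varepsilon-Aq$ and $q\lesssim\psi^2$ on this range. So $\psi/d$ increases whenever $\psi^2$ is below a small multiple of $\varepsilon$. Hence $\psi^2\gtrsim\varepsilon$ and $q\gtrsim\varepsilon^2$, with constants depending on $T_2$.

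Taking $\lambda=\varepsilon/(\tau_\eta\sqrt T)$ in Lemma 3 shows that, for $T\le1$, the limit satisfies
$$u\lesssim T^{-1/2}e^{-|\sigma|/\sqrt T},\qquad u(T,0)\gtrsim T^{-1/2}.$$
The nonlinear term in (4) lies between $0$ and $2u$. So $u$ tends to a positive multiple of the Dirac mass as $T\to0$. By Proposition 6,
$$q/\varepsilon\to1\quad\text{and}\quad\Gamma\to\Gamma_*\qquad\text{locally uniformly for }T>0. \tag{17}$$
Large lags are controlled by Lemma 3. If $\theta\ge\theta'$ and $T(\theta')\le T_2$, then, with a constant depending on $T_2$,
$$\Gamma(\theta,\theta')\lesssim\Big(\frac{1+\theta}{1+\theta'}\Big)^{1/4}e^{-\sigma}. \tag{18}$$

### C. All ages

Put $\Lambda=e^{3+k_0}$. Take any $\delta$ smaller than the constant $\delta_0$ of Proposition 7 for the factor $\Lambda e^{k_0}$. Choose $T_0$ so that, for $T\ge T_0$, the profile $\Gamma_*$ is within $\frac\delta2e^{-|\sigma|/2}$ of $\operatorname{sech}\sigma$ and $0\le\mu\le2$. We claim that, for small $\varepsilon$ and all $\theta\ge\theta'$ with $T(\theta')\ge T_0$,
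$$|\Gamma-\operatorname{sech}\sigma|<\delta e^{-\sigma/2},\qquad\tfrac12<\frac q\varepsilon<2,\qquad\Lambda^{-1}<\frac{c_0(\theta)}{c_0(\theta')}<\Lambda\ \ \text{if }T(\theta)-T(\theta')\le1. \tag{19}$$

Suppose not. Then there are $\varepsilon_n\to0$ and first times $\theta_n$ at which one of these inequalities becomes an equality, with some $\theta_n'\le\theta_n$. By (17) and (18), $T(\theta_n)\to\infty$.

For all pairs of times up to $\theta_n$, Eqs. (18) and (19) and Lemma 3 give
$$\Gamma\lesssim\varepsilon^{-A}e^{-\sigma/2},\qquad\Big(\frac{c_0(\theta)}{c_0(\theta')}\Big)^{\pm1}\lesssim\varepsilon^{-A}e^{A\varepsilon^2|\theta-\theta'|}.$$
The factors $\varepsilon^{-A}$ are not needed when both times are later than $T_0$. Together with (14), these bounds verify the hypotheses of Lemmas 4 and 5 in the two cases below, with $\mathcal J=(-\infty,0]$.

*Near the diagonal.* Apply Lemma 5 to $c/c_0(\theta_n)$ at the base point $(\theta_n,\theta_n)$. The limit exists for all $T\le0$ and stays within $\delta$ of $\operatorname{sech}\sigma$. By Proposition 7(i) it equals $\operatorname{sech}\sigma$, and $c_0$ grows at the rate $1+k(T)$. Also $q/\varepsilon\to1$. Hence neither the second nor the third inequality in (19) can be saturated. The first can be saturated only at lags $\sigma_n\to\infty$.

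*Far from the diagonal.* In that case $\Gamma(\theta_n,\theta_n')\sim\delta e^{-\sigma_n/2}$, and (18) forces $T(\theta'_n)\to\infty$. The previous paragraph then applies at $\theta_n'$ as well, with some function $k'$.

Apply Lemma 4 to $c/c(\theta_n,\theta_n')$ at the base point $(\theta_n,\theta_n')$. By (11) the term containing $W$ disappears in the limit, because $\Gamma\to0$ there. After removing the factor $\exp\frac12\int_0^T(k+k')$, the limit $f$ solves the heat equation and satisfies
$$f(0,0)=1,\qquad0\le f(T,\sigma)\le e^{T-\sigma/2}.$$
Running the heat equation from $T=-1$ gives $1\le e^{-1+1/4}$, a contradiction. This proves (19).

Since $\delta$ is arbitrarily small, (17)–(19) control $\Gamma-\Gamma_*$ at all ages $T\ge T_1$. Lemma 5 shows that $q/\varepsilon\to1$ uniformly at these ages. Finally $d\theta/dt=1+O(\varepsilon)$ there, so we can return from the clock to time at the price of replacing the weight $e^{\sigma/2}$ by $e^{\sigma/3}$. This proves Theorem 1(a) for $C$.

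### D. Convergence to a stationary state

We now compare the network with itself at different ages. Take two solutions with the same $\varepsilon$ and with initial variances in $I$. They may coincide. Move the origin of each clock to an arbitrary time later than $\Theta$, and write $[f]$ for the difference between the two resulting versions of a quantity $f$. For a small fixed $\kappa_1>0$ and $\theta\ge\theta'$, define
$$\mathcal D'=|[\Gamma](\theta,\theta')|+\varepsilon^{-1}\Big(|[q](\theta)|+|[d](\theta)|+e^{\kappa_1(\theta-\theta')}|[P](\theta,\theta')|\Big).$$
For $\beta\varepsilon^2(\theta-\theta')\le1$, define also
$$\mathcal D''=\big|[\log(c_0(\theta)/c_0(\theta'))]\big| .$$
Take the suprema over both solutions, both shifts and $\theta\ge\theta'\ge0$, and let $\Theta\to\infty$. Call the limits $\mathcal D'_\varepsilon$ and $\mathcal D_\varepsilon''$, and their sum $\mathcal D_\varepsilon$. We show that $\mathcal D_\varepsilon=0$ for small $\varepsilon$. The argument uses the following estimates, proved in Appendix D.

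**Lemma 8.** *Suppose that $\mathcal D'\le\mathfrak d$ for all $\theta\ge\theta'\ge-\Theta/2$, where $\Theta$ is large enough in terms of $\varepsilon$ and $\mathfrak d>0$. Then, at times later than $-\Theta/4$,*
$$|[d+q]|\lesssim\varepsilon^2\mathfrak d,\qquad|[H]|\lesssim\varepsilon^2\mathfrak d\,e^{-\kappa_1(\theta-\theta')},\qquad\big|[W-\tfrac23MC^3M^{\mathsf T}]\big|\lesssim\varepsilon^4\mathfrak d .$$
*Moreover $[M]$ has exponentially weighted total variation $O(\varepsilon\mathfrak d)$.*

Section IV C shows that $\mathcal D'_\varepsilon\to0$ as $\varepsilon\to0$. By Lemma 8 the two solutions then have the same limit $k$, so $\mathcal D_\varepsilon''\to0$ too.

Suppose that $\mathcal D_\varepsilon>0$ along a sequence $\varepsilon_n\to0$. Choose $\Theta$ so large that the suprema over times later than $-\Theta/2$ exceed their limits by at most $\varepsilon\mathcal D_\varepsilon$. We also require that Lemma 8 apply with $\mathfrak d=\mathcal D'_\varepsilon+\varepsilon\mathcal D_\varepsilon$, and that $e^{-\varepsilon\Theta}\le\mathcal D_\varepsilon$. For any base points $\theta_n\ge\theta_n'\ge0$, put
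$$f_n=\frac1{\mathcal D_\varepsilon}\left[\frac c{\sqrt{c_0(\theta_n)c_0(\theta_n')}}\right].$$
Lemma 4 applies to $f_n$. The bounds on $f_n$ follow from the definition of $\mathcal D_\varepsilon$ and from (19). Those on its source follow from (13), Lemma 8 and $\psi^2=q/c_0$.

*The variance.* At a diagonal base point, Lemma 4 shows that $[\log(c_0/c_0(\theta_n))]/\mathcal D_\varepsilon$ converges locally uniformly to a continuous function $\ell(T)$. Put $w=[\log q]/\mathcal D_\varepsilon$, which is bounded. We have
$$\log q=\log c_0+2\log d+2\int\Big(1-\frac1{Gd}\Big)d\theta .$$
Take differences and use Lemma 8. On intervals of length $O(1/\varepsilon)$ this gives
$$w(\theta)-w(\theta')=-2\varepsilon\int_{\theta'}^\theta w+o(1).$$
In the variable $\varepsilon\theta$, any limit of $w$ is a bounded solution of $\dot w=-2w$ on the whole line, so it vanishes. Thus $[q]$ and $[d]$ are $o(\varepsilon\mathcal D_\varepsilon)$. By Lemma 8, so is the weighted size of $[P]=[H]$.

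*Bounded lags.* At a diagonal base point both normalized solutions tend to $u_0(T)\operatorname{sech}\sigma$, where $\partial_T\log u_0=1+k$. Let $h$ be the limit of $[\Gamma]/\mathcal D_\varepsilon$. It is even and bounded, it vanishes at $\sigma=0$, and $f=u_0\,(h+\ell\operatorname{sech}\sigma)$.

Take differences in (13), using Lemma 8 and $[q]=o(\varepsilon\mathcal D_\varepsilon)$. We find
$$\partial_Tf=f''+kf+u_0\big(k_1\operatorname{sech}\sigma+6h\operatorname{sech}^2\sigma+2\ell\operatorname{sech}^3\sigma\big).$$
Here $k_1(T)$ comes from the mass of $[H]$, and $|k_1|\lesssim\limsup\mathcal D'_\varepsilon/\mathcal D_\varepsilon$. This is the equation of Proposition 7(ii), with $\nu=\partial_T\ell-k_1$. Hence $h=0$ and $\partial_T\ell=k_1$.

*Diverging lags.* If $\varepsilon(\theta_n-\theta_n')\to\infty$, then $\Gamma\to0$ near the base point. The same computation gives $\partial_Th=h''-h$. Since $h$ is bounded for all $T\le0$, it vanishes.

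The base points were arbitrary, so $\mathcal D'_\varepsilon=o(\mathcal D_\varepsilon)$. Then $k_1=0$, $\ell$ is constant, and $\mathcal D_\varepsilon''=o(\mathcal D_\varepsilon)$. This contradicts $\mathcal D_\varepsilon=\mathcal D_\varepsilon'+\mathcal D_\varepsilon''$.

For small $\varepsilon$, therefore, the shifts of $\Gamma$, $q$, $d$ and $P$ satisfy the Cauchy criterion. Their limits are stationary and independent of $v_0\in I$. Since $d$ converges, $C(t+\tau,t)$ converges locally uniformly in $\tau$. The exponential bound in (19) makes the convergence uniform. This proves (b) for $C$, and (c) follows from (a) and Proposition 6.

It remains to treat $\Delta$. We have $\Delta-C=\mathbb E\,n_tx_s+\mathbb E\,r_tn_s$, and $\nabla n_t$ is of order $\varepsilon$ in root mean square at the relevant ages. The first-order covariance formula gives
$$|\Delta-C|\lesssim\varepsilon\,\mathcal SC+e^{-\kappa(t+s)} .$$
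Moreover $\Delta(t+\tau,t)$ converges, because $B$ and $\Sigma$ do and $x$ has exponentially fading memory. This completes the proof of Theorem 1. ∎

## V. Discussion

Just below the instability, at spectral gap $\delta$, the decay time of the noise-driven linear network is close to $\frac{1+\eta}{1-\eta}(2\delta)^{-1/2}$ [3] (see also [7,8]). Just above it, Eq. (5) shows that symmetry multiplies the time scale by
$$\frac{\tau_\eta}{\tau_0}=\frac{1+\eta}{1-\eta}\cdot\frac1{\sqrt{1-\eta^2}} .$$
The slowing down is thus strictly stronger in the chaotic regime, as the simulations of [3] suggested. At $\eta=0.9$ the two factors are $19$ and about $44$.

Theorem 1(a) also gives one reason why simulations are hard to interpret. For small $\beta\varepsilon^2t$ the normalized autocorrelation is close to $\exp(-\tau^2/4a^2t)$, so its width grows with the age. This transient aging ends only at $t\sim1/(\beta\varepsilon^2)$, which is much longer than the final correlation time.

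For $\eta=0$, Eq. (5) reduces to the formula of Sompolinsky, Crisanti and Sommers [1]; see also [9]. The time scales $1/\varepsilon$ and $1/\varepsilon^2$ are known in that case from analyses that assume stationarity [1,10]. To our knowledge, convergence to the stationary solution had not been proved for the noise-free tanh network even at $\eta=0$.

The expectation that asymmetry destroys aging goes back to Crisanti and Sompolinsky [4] and to Cugliandolo, Kurchan, Le Doussal and Peliti [11], who worked mainly with spherical models. Fournier and Urbani [12] recently supported it by integrating the mean-field equations of rotationally invariant models and by simulating Eq. (1). The expectation does not hold for every form of asymmetry. Auffinger and Biswas [13] proved aging for two spherical spin glasses coupled non-reciprocally. Berlemont and Mongillo [14] predicted a glassy phase in partially symmetric balanced networks.

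Our result has clear limits. The constant $\varepsilon_0$ comes from a compactness argument. It is not explicit, and we do not control it as $\eta\to1$. We therefore do not claim that it covers the value $\varepsilon=0.4$ simulated in [3], and aging at large gain remains open. We have used the word chaos only as the name of the regime, and have not studied Lyapunov exponents.

## Appendix A: The mean-field limit

Write $J=\alpha_1\mathsf W+\alpha_2\mathsf W^{\mathsf T}$, where $\mathsf W$ has i.i.d. $\mathcal N(0,1/N)$ entries, $\alpha_1^2+\alpha_2^2=1$ and $2\alpha_1\alpha_2=\eta$. The convention for the diagonal changes $J$ by $o(1)$ in operator norm and is irrelevant.

Finitely many Euler steps of (1) form a composition of coordinatewise maps and multiplications by $\mathsf W$ and $\mathsf W^{\mathsf T}$. Theorem 2.10 of Yang [15] states that empirical averages of polynomially bounded functions of such a computation converge almost surely. In the limit, $\mathsf Wr^k$ is replaced by
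$$\xi^k+\sum_{l<k}r^l\,\mathbb E\,\frac{\partial r^k}{\partial\tilde\xi^l},$$
and $\mathsf W^{\mathsf T}r^k$ by the same expression with $\xi$ and $\tilde\xi$ exchanged. The families $\xi$ and $\tilde\xi$ are centered Gaussian with covariance $\mathbb E\,r^kr^l$. They are independent of each other and of the initial condition. Adding the two terms gives the Euler scheme of (2).

With probability tending to one, $\|J\|\le3$. On bounded time intervals the Euler error is then small in normalized Euclidean norm, uniformly in $N$. So the empirical autocorrelations of (1) converge, and their limits are the zero-step limits of the discrete ones. The discrete responses obey the discrete form of (6), so they are locally bounded and equicontinuous. Passing to the limit gives a continuous solution of (2).

In the discrete scheme, $r^k$ is an odd increasing function of $x_0,\zeta^0,\dots,\zeta^{k-1}$. Increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated [16]. Induction on $k$ gives $C\ge0$.

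## Appendix B: Bounds on the random walk

We prove Lemma 3. Exponential tilting and the local limit theorem give the standard bound
$$p_j(y)\lesssim j^{-1/2}\exp\{-\kappa(y-aj)^2/(y+j)\}.$$
Summing over $j$, the Green function $\mathcal G(y,y')=\sum_{j\ge1}p_j(y)p_j(y')$ satisfies
$$\mathcal G(y,y')\lesssim(1+y+y')^{-1/2}\exp\{-\kappa(y-y')^2/(1+y+y')\}.$$
Hence, for small $\lambda\ge0$ and some constant $A_1$,
$$\int\mathcal G(y,y')e^{\lambda|y-y'|}dy\lesssim e^{A_1\lambda^2y'},\qquad\mathcal G(y,y')e^{\lambda|y-y'|}\lesssim\frac{e^{A_1\lambda^2y'}}{\sqrt{1+y+y'}}. \tag{B1}$$

Equation (13) gives $c=Z+\mathcal G*Z$. Restrict both times to a finite interval; our bounds will not depend on its length. Put
$$m(y)=\sup_{v\le y}\ e^{-A_1\lambda^2v}\int_{\theta\ge v}c(\theta,v)\,e^{\lambda(\theta-v)}d\theta .$$
Group the sources according to their smaller time $v$. By (14) and symmetry, their mass with weight $e^{\lambda|\theta-\theta'|}$ is at most a constant times $e^{-\kappa v}+\omega_v^2e^{A_1\lambda^2v}m(v)$. The term $Z$ itself contains the integral $\mathcal Sc$ over earlier times. The first bound in (B1) therefore yields
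$$m(y)\lesssim1+\int_0^y\omega_v^2\,m(v)\,dv .$$
Since $\int_0^y\omega^2\lesssim1+\varepsilon^2y$, Gronwall's inequality gives $m(y)\lesssim e^{A\varepsilon^2y}$.

The second bound in (B1) now gives, for $\theta\ge y$,
$$c(\theta,y)\,e^{\lambda(\theta-y)}\lesssim e^{A(\varepsilon^2+\lambda^2)y}\Big(\omega_y^2+\int_0^y\frac{\omega_v^2\,dv}{\sqrt{1+y-v}}\Big).$$
The last factor is $O\big((1+\varepsilon^2y)(1+y)^{-1/2}\big)$. This proves the upper bound.

For the lower bound, iterate (7). Since $W$ is positive semidefinite and $P\ge p$,
$$c_0(\theta)\ge\sum_{j\ge0}\big(p_j*(b/\psi)\big)(\theta)^2 .$$
We have $b/\psi\gtrsim1$ on bounded intervals. For large $\theta$, the local limit theorem provides of order $\sqrt\theta$ terms, each at least of order $1/\theta$. ∎

## Appendix C: Analysis of the amplitude equation

*Proof of Proposition 6.* The nonlinear term lies between $0$ and $2u$, which gives the heat kernel bounds. A solution starting from the Dirac mass exists by the construction in Sec. IV B. Let $U$ be any such solution, with profile $\Gamma_*$. For any other solution with $0\le u\le u(T,0)$,
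$$\Big|\frac{u^3}{u(T,0)^2}-\frac{U^3}{U(T,0)^2}\Big|\le3|u-U|+2\Gamma_*\,|u(T,0)-U(T,0)| .$$
On bounded intervals $\int\Gamma_*\,d\sigma\lesssim\sqrt T$. So the $L^1$ norm of the left-hand side is at most a constant times $\|u-U\|_{L^1}+\sqrt T\,\|u-U\|_{L^\infty}$. Duhamel's formula and Gronwall's inequality in this norm give uniqueness. They also show that $U$ is the limit, as $j\to\infty$, of the solutions with initial data $(j/\pi)\operatorname{sech}(j\sigma)$.

Consider one of these smooth solutions, with $j\ge1$. The maximum principle and Hopf's lemma give $\Gamma'<0$ for $\sigma>0$, and $\Gamma''(T,0)<0$. We can thus write $\Gamma=\operatorname{sech}\alpha$, with $\alpha$ smooth and odd. In the spirit of the gradient bounds of Modica [17], we apply the maximum principle to
$$V=\Gamma z,\qquad z=w^2-1,\qquad w=\alpha'>0 .$$
The function $V$ tends to $0$ as $\sigma\to\infty$, locally uniformly in $T$. Indeed, $\Gamma>0$ and $\Gamma,\Gamma''\to0$ imply $\Gamma'^2/\Gamma\to0$.

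Put $y=\tanh\alpha$ and $z_0=z(T,0)=V(T,0)$. Then $\mu=1-z_0$, and (16) becomes
$$\partial_T\alpha=w'-2yz+(z-z_0)/y .$$
Differentiating,
$$\partial_Tz=z''-2w'^2+2w\Big(\frac1y-2y\Big)z'-4\Gamma^2w^2z-\frac{2\Gamma^2w^2}{y^2}(z-z_0).$$
At a critical point of $V$ with $\sigma>0$ we have $z'=ywz$ and $w'=yz/2$. Substitution gives
$$\partial_TV=V''+V\Big\{-1+z_0-\frac{1+3\Gamma^2}2\,z\Big\}-\frac{2\Gamma^2w^2}{y^2}\,(V-\Gamma z_0). \tag{C1}$$
At $\sigma=0$, Taylor expansion gives instead
$$\partial_TV=2V''-2(1+V)V. \tag{C2}$$

At a negative minimum of $V$ we have $V-\Gamma z_0\le0$, and the braces in (C1) are at most $1+z_0$. Since $V\ge0$ initially, (C1) and (C2) show that $V\ge0$ at all times.

At a positive maximum we have $z_0\le V=\Gamma z$. The last term of (C1) is then nonpositive. The braces are at most $-1-z/3$, because $\Gamma-(1+3\Gamma^2)/2\le-1/3$. Both (C1) and (C2) therefore give $\partial_TV\le-V-V^2/3$ at the maximum. Hence, uniformly in $j$,
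$$0\le\Gamma\,(\alpha'^2-1)\le\frac3{e^T-1}.$$
These inequalities pass to the limit $j\to\infty$. They give $\Gamma_*\le\operatorname{sech}\sigma$, locally uniform convergence to $\operatorname{sech}\sigma$, and $\mu\to1$. The weighted convergence follows. ∎

*Proof of Proposition 7.* Write $s=\operatorname{sech}\sigma$ and $y=\tanh\sigma$. In case (i), put $h=\Gamma-s$ and $\nu=\mu-1$. Parabolic regularity bounds the $\sigma$-derivatives of $\Gamma$ in terms of $\Lambda$. By interpolation, $\|h\|_{C^2}$ is small when $\delta_0$ is small.

In case (ii), the function $h+s\int\nu$ solves a parabolic equation with bounded source on each unit interval. So $h$ again has bounded $\sigma$-derivatives.

In both cases $\nu=h''(T,0)$ and
$$\partial_Th=h''+(6s^2-1)h-\nu s+\mathcal N,$$
with $\mathcal N=6sh^2+2h^3-\nu h$ in case (i) and $\mathcal N=0$ in case (ii).

We use the classical factorization of the $\operatorname{sech}^2$ potential [18]. The operator
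$$\mathcal Q=(\partial_\sigma+y)(\partial_\sigma+2y)=\partial_\sigma^2+3y\,\partial_\sigma+2$$
satisfies $\mathcal Q\,(\partial_\sigma^2+6s^2)=\partial_\sigma^2\,\mathcal Q$ and $\mathcal Qs=s^3$. The function $f=\mathcal Qh$ has $f(T,0)=\nu$, so
$$\partial_Tf=f''-f-f(T,0)\,s^3+\mathcal Q\mathcal N .$$
Since $h=h'=0$ at $\sigma=0$, integrating the two first-order factors of $\mathcal Q$ gives $\|h\|_{C^2}\lesssim\|f\|_\infty$. Also $(1-\partial_\sigma^2)^{-1}s^3=s/2$. Duhamel's formula from $T=-\infty$ therefore yields
$$\sup|f|\le\tfrac12\sup|f|+\sup|\mathcal Q\mathcal N| .$$
The last term is zero in case (ii). In case (i) it is at most $A\sup\|h\|_{C^2}\,\sup|f|$. Hence $f=0$, and so $h=0$ and $\nu=0$. ∎

## Appendix D: Differences between two solutions

We prove Lemma 8. Times earlier than $-\Theta/2$, including the initial condition, contribute $O(e^{-\kappa\Theta})$. This is negligible by the choice of $\Theta$.

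In the clock variable, $K$, $R$ and $\Sigma$ are explicit functions of $d$ and $P$, because $dt=d\theta/(Gd)$. Hence $|[B]|\lesssim\varepsilon\mathfrak d$, and $[\Sigma]$ has exponentially weighted total variation $O(\varepsilon\mathfrak d)$. With a small enough weight, both kernels $\Sigma$ have weighted mass below $2/3$. This gives the bound on $[M]$.

Interpolate linearly between the two pairs $(B,\Sigma)$. Along the interpolation $X$ has variance $O(\varepsilon)$, and $r=\phi(X+\Sigma r)$ keeps its fading memory. For a smooth functional $\Psi(X,\Sigma)$, Gaussian interpolation gives
$$\frac d{d\lambda}\mathbb E\Psi=\tfrac12\,\mathbb E\big\langle\nabla^2\Psi,[B]\big\rangle+\mathbb E\big\langle\partial_\Sigma\Psi,[\Sigma]\big\rangle .$$
If $\Psi$ vanishes to order $2j$ at $X=0$, it follows that
$$\mathbb E\Psi=O(\varepsilon^j),\qquad[\mathbb E\Psi]=O(\varepsilon^j\mathfrak d). \tag{D1}$$
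The same holds for products of such expectations and of $B$, whose orders add.

The quantity $d+q-1$ consists of terms of order at least four. By the expansion leading to (12), $W-\frac23MC^3M^{\mathsf T}$ consists of terms of order at least eight. So (D1) gives the first and third estimates.

For $H$, use the notation of Lemma 2 and write each moment as $1+\mathbb E(e^\Lambda-1-\Lambda)$. The integrand has order four, counting the centering constants $\log d$ as order two. Since $e^\Lambda\le e^{A\varepsilon|S|}$, the interpolation formula gives
$$\big|[\mathbb Ee^\Lambda]\big|\lesssim|S|^Ae^{A\varepsilon|S|}\,\varepsilon^2\mathfrak d .$$
Summing in (10) yields the estimate on $[H]$, provided that $\kappa_1<1-2\sqrt\eta/(1+\eta)$ and $\varepsilon$ is small. ∎

## Appendix E: Speed of the fluctuations at arbitrary gain

We prove Theorem 2. Let $j=g^2Rr$, so that $\dot x=-x+\zeta+\eta j$. Gaussian integration by parts gives $\mathbb E\,r_t\zeta_s=\mathbb E\,j_tr_s$. Hence $F_t=\mathbb E\,r_t\zeta_t$ satisfies $\dot F=\mathbb E\,\dot r(\zeta+j)$.

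Consider the bounded function $\mathcal E=\mathbb E(xr-\log\cosh x)-\frac{1+\eta}2F$. It obeys
$$\dot{\mathcal E}=-\mathbb E\,\dot r\dot x+\frac{1-\eta}2\,\mathbb E\,\dot r(\zeta-j)\le-\frac12\|\dot r\|^2+\frac{(1-\eta)^2}8\|\zeta-j\|^2 .$$
The identity in (7) holds at every gain and gives $\|j\|^2\le g^2q=\|\zeta\|^2$. Both $\|\zeta-gr\|^2$ and $\|j-gr\|^2$ are therefore at most $2g(gq-F)$, so
$$\|\zeta-j\|^2\le8g(gq-F).$$
The identity in (8) gives $\dot L\le-q+(1+\eta)F$. Since $L\ge0$,
$$\int_0^t(gq-F)\,ds\le\frac1{1+\eta}\Big(\varepsilon\int_0^tq\,ds+L_0\Big).$$
Integrating the inequality for $\dot{\mathcal E}$ and substituting $g=(1+\varepsilon)/(1+\eta)$ proves the theorem. ∎
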